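# On semi-infinite elliptic control problems with many small actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of a linear-quadratic elliptic control problem with finitely many controls and a pointwise state constraint $y\le b$ as the number of controls tends to infinity. We treat the Poisson equation in a convex domain of dimension two or three, a constant $b>0$, and radial actuators of radius $r$ on a lattice of spacing $\varepsilon\ge4r$. The problem turns out to be close to the distributed control problem with the Lavrentiev-regularized constraint $y+\lambda u\le b$, where $\lambda=\lambda(\varepsilon,r)$ is explicit. For bounded $\lambda$, the optimal values differ by $O(\varepsilon^2)$ and the optimal controls by $O(\varepsilon)$ in $L^2$, uniformly in $r$ and without assumptions on the active set. If, in addition, $\lambda$ stays away from zero and the desired state is bounded, controls and multipliers agree to order $\varepsilon^2$ at every actuator. For all but countably many limits of $\lambda$ in $(0,\infty)$, this yields the limiting fraction of actuators at which the constraint is active.

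**Keywords:** elliptic optimal control problem, state constraints, semi-infinite optimization, Lavrentiev regularization, homogenization, error estimates

**AMS Subject Classification:** 49J20, 49N10, 35B27, 90C34

## 1. Introduction

In this paper, we study elliptic control problems in which $M$ fixed actuators are driven by $M$ real parameters, while the state must stay below a bound at every point. Merino, Neitzel, and Tröltzsch [1] analyzed the finite element discretization of these semi-infinite problems, see also [2, 3]. Their best error estimate requires the optimal state to touch the bound in finitely many nondegenerate points. In the absence of control constraints, it also requires the number $N_A$ of strongly active points to equal $M$. Their last example has two narrow actuators, and each produces one active point.

We ask what happens when there are many narrow actuators. Which problem is solved in the limit, and how many points are active?

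One expects the state-constrained problem with a distributed control. In general, this is wrong. Each actuator raises a thin peak in the state, of height $\lambda u_i$. The objective function hardly sees the peaks, but the pointwise constraint does. For actuators of radius $r$ and spacing $\varepsilon$, the effective constraint is
$$y+\lambda u\le b,$$
where $\lambda$ is of order $\varepsilon^2\log(\varepsilon/r)$ in two dimensions and $\varepsilon^3/r$ in three. This is the Lavrentiev regularization, which Meyer, Rösch, and Tröltzsch [4] introduced as a device to obtain regular multipliers. Here it arises from a problem with a pure state constraint, and the geometry of the actuators fixes its parameter.

We prove this for the Laplacian and radial actuators on a lattice, with error estimates that are uniform in $r$ as long as $\lambda$ is bounded. We also show that the nondegeneracy assumed in [1] holds automatically when $r/\varepsilon$ is small. In contrast, $N_A=M$ fails for large $M$ if $\lambda$ is bounded.

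Let us relate this to earlier work. In [1–3], the number $M$ is fixed. The error estimates in [5, 6] concern finite element controls whose supports fill the domain, and the limit is the usual state-constrained problem. The Lavrentiev regularization error is estimated in [7, 8].

The radii at which $\lambda$ is of order one are the critical radii of Cioranescu and Murat [9]. In their setting, small holes or obstacles create a new term in the equation or the energy. For control problems in perforated domains, such terms also enter the cost [10]. In our problem there are no holes, equation and cost are unchanged, and the new term enters the constraint. The peak at a thin source is familiar from Peaceman's well model [11] and from the Faraday cage [12]. We are not aware of an earlier derivation of the Lavrentiev problem along these lines.

Two of our techniques are borrowed. Feasible comparison controls are built from a Slater point as in [1, 5], and our bounds on the controls adapt the maximum principle argument of [6].

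Section 2 contains the setting and the structure of the active set. In Section 3, we derive an estimate of order $\varepsilon$, improve it to order $\varepsilon^2$ in the critical regime, and count the active points. Section 4 gives the leading term of the excess cost when $\lambda$ and $r/\varepsilon$ tend to zero.

## 2. Problem setting and analysis

### 2.1. The semi-infinite problem

We consider
$$(P)\qquad\begin{cases}\displaystyle\min_{u\in\mathbb R^M} f(u):=\frac12\|y_u-y_d\|^2+\frac\kappa2\,\varepsilon^n\sum_{i=1}^Mu_i^2\\[1mm] \text{subject to }\ \displaystyle-\Delta y_u=\sum_{i=1}^Mu_ie_i\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\quad y_u\le b\ \text{ in }K.\end{cases}$$
The following assumption is in force throughout.

**Assumption 2.1** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex with boundary $\Gamma$, and $d(x):=\operatorname{dist}(x,\Gamma)$. We are given $\kappa>0$, $b>0$, and $y_d\in L^2(\Omega)$. The profile $\varphi:\mathbb R^n\to[0,\infty)$ is Hölder continuous, radial, and supported in $\bar B_1(0)$, with $\int\varphi=1$ and $\varphi(0)>0$.

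For $0<r\le\varepsilon/4$, let $x_1,\dots,x_M$ be the points of $\varepsilon\mathbb Z^n\cap\Omega$ with $d(x_i)>6\varepsilon$. We set
$$\varphi_i(x):=r^{-n}\varphi\Big(\frac{x-x_i}r\Big),\qquad e_i:=\varepsilon^n\varphi_i,\qquad\omega_i:=\bar B_r(x_i),\qquad K:=\{x\in\Omega:d(x)\ge\varepsilon\}.$$

Thus $u_i$ is the source strength per unit volume of a lattice cell, and $\varepsilon^nM\to|\Omega|$ as $\varepsilon\to0$. For a polygon, $(P)$ is the problem of [1] with the Laplacian, no control constraints, and Tikhonov parameter $\kappa\varepsilon^n$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. On $\mathbb R^M$ we use $\langle u,u'\rangle_\varepsilon:=\varepsilon^n\sum u_iu_i'$, its norm $|\cdot|_\varepsilon$, and the maximum norm $|\cdot|_\infty$. Constants $c$ depend on $\Omega,\kappa,b,\varphi,y_d$, but never on $\varepsilon$ or $r$.

Let $S$ be the solution operator of the homogeneous Dirichlet problem for $-\Delta$. By convexity [13] and the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$,
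$$\|Sv\|_{H^2(\Omega)}\le c\|v\|,\qquad|Sv(x)|\le c\,d(x)^{1/2}\|v\|.\tag{2.1}$$
Let $\Phi$ be the fundamental solution, $-\frac1{2\pi}\log|x|$ or $\frac1{4\pi|x|}$, which we also regard as a function of $|x|$. For a measure $\nu$ with compact support in $\Omega$, the function $\Phi*\nu-S\nu$ is harmonic with boundary values $\Phi*\nu$. Hence
$$\|S\nu\|_\infty\le2\|\Phi*\nu\|_{L^\infty(\Omega)}.\tag{2.2}$$

Problem $(P)$ has a unique solution $\bar u$ with state $\bar y$, and $f(\bar u)\le f(0)$ gives $\|\bar y-y_d\|\le\|y_d\|$. Since $u=0$ is a Slater point, there is a measure $\bar\mu\ge0$, supported in the active set $\{\bar y=b\}$, such that
$$\nabla f(\bar u)_i+\int_KS\varphi_i\,d\bar\mu=0\quad\text{for all }i,\qquad\nabla f(u)_i:=\kappa u_i+(S(y_u-y_d),\varphi_i).\tag{2.3}$$

To define $\lambda$, put $V:=\Phi*\varphi\in C^2(\mathbb R^n)$. This function is radially decreasing and satisfies $V\le\Phi$, with equality for $|x|\ge1$. From $\varphi(0)>0$ and Gauss' theorem we obtain
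$$\nabla^2V(0)=-\frac{\varphi(0)}nI,\qquad|x|\le c|\nabla V(x)|\quad\text{for }|x|\le1.\tag{2.4}$$
We set
$$R:=\frac\varepsilon{2r}\ge2,\qquad L:=V(0)-\Phi(R),\qquad\eta:=\frac LR,\qquad\lambda:=\varepsilon^nr^{2-n}L.$$
Explicitly,
$$\lambda=\begin{cases}\dfrac{\varepsilon^2}{2\pi}\Big(\log\dfrac\varepsilon{2r}-\displaystyle\int\varphi(x)\log|x|\,dx\Big),&n=2,\\[3mm]\dfrac{\varepsilon^3}{4\pi}\Big(\dfrac1r\displaystyle\int\frac{\varphi(x)}{|x|}\,dx-\frac2\varepsilon\Big),&n=3.\end{cases}\tag{2.5}$$
We have $c^{-1}\le L\le c\log R$ for $n=2$ and $c^{-1}\le L\le c$ for $n=3$. Therefore $\eta$ is bounded, $\eta\to0$ as $R\to\infty$, and
$$c^{-1}\varepsilon^2\le\lambda\le c\,\varepsilon^2R,\qquad\varepsilon^nr^{2-n}\eta^2\le c\,\varepsilon^2.\tag{2.6}$$

We separate the peaks from the state by the classical device of smearing charges over spheres. Let $\sigma_i$ be the uniform probability measure on $\partial B_{\varepsilon/2}(x_i)$, and define
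$$W_u:=\varepsilon^n\sum_ju_jS\sigma_j,\qquad(Tu)_i:=W_u(x_i).$$

**Lemma 2.2:** *The matrix $T$ is symmetric and positive semidefinite, with positive entries. For all $u\in\mathbb R^M$,*
$$y_u(x_i)=\lambda u_i+(Tu)_i,\qquad\|y_u-W_u\|\le c\,\varepsilon^2|u|_\varepsilon.\tag{2.7}$$

**Proof:** The function $S\sigma_j$ is positive and continuous in $\Omega$, and harmonic in every ball $B_{\varepsilon/2}(x_i)$. Hence $T_{ij}=\varepsilon^n\int S\sigma_j\,d\sigma_i=\varepsilon^n(\nabla S\sigma_j,\nabla S\sigma_i)$. By Newton's theorem,
$$S\varphi_i(x)=S\sigma_i(x)+r^{2-n}\Big(V\Big(\frac{x-x_i}r\Big)-\Phi(R)\Big)^+.\tag{2.8}$$
The last term vanishes outside $B_{\varepsilon/2}(x_i)$ and equals $r^{2-n}L$ at $x_i$, which gives the identity in (2.7). It is bounded by $(\Phi(x-x_i)-\Phi(\varepsilon/2))^+$, whose $L^2$-norm is $c\,\varepsilon^{2-n/2}$. Since the balls are disjoint, the estimate follows. □

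### 2.2. Structure of the active set

**Lemma 2.3:** *Let $u\in\mathbb R^M$, and let $y_u$ attain a positive global maximum at $\xi$. Then $\xi\in\omega_i$ for some $i$ with $u_i>0$, and*
$$|\xi-x_i|\le c\,\eta r,\qquad y_u(\xi)\le y_u(x_i)+c\,\varepsilon^2u_i.$$

**Proof:** The state is subharmonic in the connected open set $\Omega\setminus\bigcup_{u_i>0}\omega_i$ and vanishes on $\Gamma$. By the strong maximum principle, $\xi$ does not lie in this set.

Let $\xi=x_i+r\zeta$ with $|\zeta|\le1$ and $u_i>0$. On $B_R(0)$ we define
$$g(x):=\frac{y_u(\xi)-y_u(x_i+rx)}{\varepsilon^nr^{2-n}u_i},\qquad q:=g+V-\Phi(R).\tag{2.9}$$
Then $g\ge0$, $g(\zeta)=0$, and $\Delta g=\varphi$. Thus $q$ is harmonic and nonnegative, with $q(\zeta)\le L$. Harnack's inequality and interior estimates yield
$$|\nabla q|+|\nabla^2q|\le c\,\eta\quad\text{on }\bar B_1(0).\tag{2.10}$$
Since $\nabla V(\zeta)=\nabla q(\zeta)$, we obtain $|\zeta|\le c\eta$ from (2.4). Finally, $V(0)\ge V(\zeta)$ implies $g(0)\le q(0)-q(\zeta)\le c\eta^2$, and (2.6) completes the proof. □

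In particular, the constraint in $K$ implies $y_u\le b$ in all of $\Omega$. The next result verifies Assumption 3.11 of [1] for well-separated actuators.

**Proposition 2.4:** *There is $\theta>0$, depending only on $n$ and $\varphi$, such that the following holds for $r\le\theta\varepsilon$. Each $\omega_i$ contains at most one active point $\bar x_i$, there are no other active points, and $\nabla^2\bar y(\bar x_i)$ is negative definite. The multiplier $\bar\mu$ is unique.*

**Proof:** By Lemma 2.3, all active points lie in the sets $\omega_i$. Those in $\omega_i$ correspond to minimizers of the function $g$ from (2.9) with $|\zeta|\le c\eta$. For small $\eta$, the matrix $\nabla^2g=\nabla^2q-\nabla^2V$ is positive definite on this ball by (2.4) and (2.10). This proves the assertions on the active points.

Let $\mathcal A$ be the set of active indices. In view of (2.3), it remains to show that $(S\varphi_i(\bar x_j))_{i,j\in\mathcal A}$ is regular. Otherwise there is $u\ne0$, supported in $\mathcal A$, with $y_u(\bar x_j)=0$ for all $j\in\mathcal A$. After a change of sign, $y_u(\xi)=\|y_u\|_\infty>0$ at some point $\xi$. By Lemma 2.3, $\xi\in\omega_i$ with $i\in\mathcal A$.

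Consider (2.9) for this $u$, and put $\zeta':=(\bar x_i-x_i)/r$. We have $|\zeta-\zeta'|\le c\eta$, so Taylor expansion at $\zeta$ gives $g(\zeta')\le c\eta^2$. From $y_u(\bar x_i)=0$ and $|y_u|\le y_u(\xi)$ we conclude that $g\le2g(\zeta')\le c\eta^2$ in $B_R(0)$. However, the mean of $g$ over the unit sphere is
$$g(0)+V(0)-\Phi(1)\ge V(0)-\Phi(1)>0.$$
This is a contradiction for small $\eta$. □

We return to general $r\le\varepsilon/4$ and describe a multiplier by its densities $\bar m_i:=\varepsilon^{-n}\bar\mu(\omega_i)$.

**Lemma 2.5:** *For all $i$,*
$$-c\le\bar u_i\le c\,d(x_i)^{1/2},\qquad\text{and}\qquad|\nabla f(\bar u)+(\lambda+T)\bar m|_\infty\le c\,\varepsilon^2/\lambda.\tag{2.11}$$

**Proof:** The upper bound on $\bar u_i$ follows from (2.1), (2.3), and $\bar\mu\ge0$. Next, we claim that for every active point $\xi\in\omega_j$ and every $i$,
$$S\varphi_i(x_j)\le c\,S\varphi_i(\xi),\qquad|S\varphi_i(\xi)-S\varphi_i(x_j)|\le\frac cR\,S\varphi_i(x_j).$$
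It suffices to check this for both terms on the right of (2.8). The first is positive and harmonic in $B_{\varepsilon/2}(x_j)$, so Harnack's inequality applies. The second vanishes on $\omega_j$ unless $j=i$. In that case it is at least $r^{2-n}(\Phi(1)-\Phi(R))\ge r^{2-n}L/c$ on $\omega_i$. By Lemma 2.3, its values at $\xi$ and $x_i$ differ by at most $cr^{2-n}\eta^2\le cr^{2-n}L/R$. This proves the claim.

By symmetry of $T$, we have $\varepsilon^n\sum_j\bar m_jS\varphi_i(x_j)=((\lambda+T)\bar m)_i=y_{\bar m}(x_i)$. Integrating the claim therefore gives
$$y_{\bar m}(x_i)\le c\int S\varphi_i\,d\bar\mu,\qquad\Big|\int S\varphi_i\,d\bar\mu-y_{\bar m}(x_i)\Big|\le\frac cR\,y_{\bar m}(x_i).\tag{2.12}$$
If $\bar m_i>0$, then $\bar u_i>0$ by Lemma 2.3, and (2.3) with (2.12) shows $y_{\bar m}(x_i)\le c$.

If $\bar m\neq0$, we now apply Lemma 2.3 to $u=\bar m$. For some $i$ with $\bar m_i>0$, we obtain
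$$\max y_{\bar m}\le y_{\bar m}(x_i)+c\,\varepsilon^2\bar m_i\le c\,y_{\bar m}(x_i)\le c,$$
where we used $\varepsilon^2\bar m_i\le c\lambda\bar m_i\le c\,y_{\bar m}(x_i)$. The remaining assertions follow from (2.3), (2.12), and (2.6). □

### 2.3. The limit problems

In this subsection, $\lambda\ge0$ is a free parameter, and the constants do not depend on it. We consider
$$(P_\lambda)\qquad\min_{v\in L^2(\Omega)}F(v):=\frac12\|Sv-y_d\|^2+\frac\kappa2\|v\|^2\quad\text{subject to}\quad Sv+\lambda v\le b\ \text{ a.e. in }\Omega.$$
Problem $(P_0)$ is the usual state-constrained problem. By $(P_\infty)$ we mean the problem with the constraint $v\le0$. Each problem has a unique solution $v_\lambda$, with state $y_\lambda=Sv_\lambda$, and
$$F(v)\ge F(v_\lambda)+\frac\kappa2\|v-v_\lambda\|^2\quad\text{for all feasible }v.\tag{2.13}$$

For $0<\lambda<\infty$, the operator $S+\lambda$ is an isomorphism of $L^2(\Omega)$. As in [4], the substitution $\tilde v=(S+\lambda)v$ shows that $\mu_\lambda:=-(S+\lambda)^{-1}F'(v_\lambda)$ satisfies
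$$\kappa v_\lambda+p_\lambda+\lambda\mu_\lambda=0,\qquad\mu_\lambda\ge0,\qquad\mu_\lambda s_\lambda=0,\tag{2.14}$$
where $p_\lambda:=S(y_\lambda-y_d+\mu_\lambda)$ and $s_\lambda:=b-y_\lambda-\lambda v_\lambda\ge0$. We introduce the switching function
$$w_\lambda:=-p_\lambda-\frac\kappa\lambda(b-y_\lambda)\in H^2(\Omega).$$
By (2.14), $w_\lambda=\lambda\mu_\lambda-\frac\kappa\lambda s_\lambda$, and hence
$$\lambda\mu_\lambda=w_\lambda^+,\qquad\frac\kappa\lambda s_\lambda=(-w_\lambda)^+,\qquad\kappa v_\lambda=-p_\lambda-w_\lambda^+.\tag{2.15}$$
Since $w_\lambda=-\kappa b/\lambda<0$ on $\Gamma$, both $\mu_\lambda$ and $v_\lambda$ belong to $H_0^1(\Omega)\cap C(\bar\Omega)$.

**Lemma 2.6:** *For $0<\lambda<\infty$,*
$$y_\lambda<b,\qquad\lambda\mu_\lambda\le c,\qquad-c\le v_\lambda\le c\,d^{1/2}\quad\text{in }\Omega.$$
*The mapping $\lambda\mapsto v_\lambda\in L^2(\Omega)$ is continuous on $[0,\infty)$, and $\lambda\mapsto w_\lambda\in C(\bar\Omega)$ is continuous on $(0,\infty)$.*

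**Proof:** The function $z=b-y_\lambda$ satisfies $-\lambda\Delta z+z=s_\lambda\ge0$ and $z=b$ on $\Gamma$. Thus $z>0$ by the strong maximum principle. Next, we write (2.14) as
$$\kappa v_\lambda+(S+\lambda)\mu_\lambda=S(y_d-y_\lambda).$$
The modulus of the right-hand side is at most $c\,d^{1/2}$. On the open set $\{\mu_\lambda>0\}$ we have $v_\lambda=z/\lambda>0$, and hence $(S+\lambda)\mu_\lambda\le c$. Outside the closure of this set, $S\mu_\lambda$ is harmonic. By the maximum principle, $0\le(S+\lambda)\mu_\lambda\le c$ in all of $\Omega$, which proves the bounds.

For $\lambda,\lambda'>0$, the control $b(b+c|\lambda-\lambda'|)^{-1}v_\lambda$ is therefore feasible for $(P_{\lambda'})$, and vice versa. Adding the two inequalities (2.13) gives $\|v_\lambda-v_{\lambda'}\|^2\le c|\lambda-\lambda'|$. Continuity of $\mu_\lambda$ in $L^2(\Omega)$ and of $w_\lambda$ in $C(\bar\Omega)$ follows from their definitions.

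Finally, let $\mathcal R_\lambda:=(I-\lambda\Delta)^{-1}$ with Dirichlet conditions. Since $(S+\lambda)\mathcal R_\lambda=S$, the control $\mathcal R_\lambda v_0$ is feasible for $(P_\lambda)$. Moreover, $v_\lambda$ is feasible for $(P_0)$. Thus
$$F(v_0)+\frac\kappa2\|v_\lambda-v_0\|^2\le F(v_\lambda)\le F(\mathcal R_\lambda v_0)\to F(v_0)\quad\text{as }\lambda\to0.\tag{2.16}$$
This is continuity at zero. □

## 3. Passage to many actuators and convergence

From now on, $\lambda$ is given by (2.5) whenever $(P)$ and $(P_\lambda)$ are compared.

### 3.1. Transfer between vectors and functions

We need transfer operators that preserve inequalities and are exact for harmonic polynomials of degree at most two. The second property avoids logarithmic factors.

Let $\psi\ge0$ be the tensor product of centered quadratic B-splines, supported in $[-\frac32,\frac32]^n$. For every $t\in\mathbb R^n$, both $\psi\,dx$ and $\sum_{j\in\mathbb Z^n}\psi(j-t)\delta_{j-t}$ are probability measures with mean zero and covariance $I/4$. Integrating a harmonic polynomial of degree at most two against either measure thus gives its value at zero. For $k=1,2$, we define
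$$\psi_i^k(x):=k^{-n}\psi\Big(\frac{x-x_i}{k\varepsilon}\Big),\qquad Eu:=\sum_iu_i\psi_i^1,\qquad(Q_kv)_i:=\varepsilon^{-n}(v,\psi_i^k),\qquad(\Pi v)_i:=v(x_i),$$
and we write $Q:=Q_1$. The operators $E$ and $Q_k$ preserve order and do not increase maximum norms. By Jensen's inequality, $\|Eu\|\le|u|_\varepsilon$ and $|Qv|_\varepsilon\le\|v\|$.

**Lemma 3.1:** *For $u\in\mathbb R^M$, $v\in L^\infty(\Omega)$, and $k=1,2$,*
$$\|W_u-SEu\|_\infty\le c\,\varepsilon^2|u|_\infty,\qquad\|W_u\|_\infty\le c|u|_\varepsilon,\tag{3.1}$$
$$\|W_{Q_kv}-Sv\|_\infty\le c\,\varepsilon^2\|v\|_\infty.\tag{3.2}$$
*If $d_0>12\varepsilon$ and $d(x_i),d(x)\ge d_0$, then*
$$|(QSv)_i-Sv(x_i)|+|E\Pi Sv(x)-Sv(x)|\le c(d_0)\,\varepsilon^2\|v\|_\infty.\tag{3.3}$$

**Proof:** Call a signed measure $\nu$ *balanced at $z$* if it is supported in $\bar B_{6\varepsilon}(z)$, has total variation at most two, and annihilates all harmonic polynomials of degree at most two. Taylor polynomials of harmonic functions are harmonic, and $\nu$ has mass zero. Hence
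$$|\Phi*\nu(x)|\le\begin{cases}c\,\varepsilon^3|x-z|^{-n-1},&|x-z|\ge12\varepsilon,\\[1mm]\varepsilon^{2-n}\int|\Phi((x-x')/\varepsilon)|\,d|\nu|(x'),&|x-z|<12\varepsilon.\end{cases}\tag{3.4}$$
In particular, $\|\Phi*\nu\|_{L^1(\mathbb R^n)}\le c\,\varepsilon^2$.

*Proof of (3.1).* The measure $\nu_j=\sigma_j-\varepsilon^{-n}\psi_j^1\,dx$ is balanced at $x_j$, and (3.4) gives
$$|\Phi*\nu_j(x)|\le c\,\varepsilon^{2-n}(1+|x-x_j|/\varepsilon)^{-n-1}.$$
We multiply by $\varepsilon^n|u_j|$, sum over $j$, and apply (2.2) to obtain the first estimate. The second follows from the first, (2.1), and $|u|_\infty\le\varepsilon^{-n/2}|u|_\varepsilon$.

*Proof of (3.2).* Split $v=v_1+v_2$ with $v_1=v\chi_{\{d>12\varepsilon\}}$. For $d(z)>12\varepsilon$, the measure $\nu_z=\sum_j\psi_j^k(z)\sigma_j-\delta_z$ is balanced at $z$. For $k=2$, this is seen by splitting $\varepsilon\mathbb Z^n$ into $2^n$ translates of $2\varepsilon\mathbb Z^n$. By (3.4), $|\Phi*\nu_z(x)|\le\varepsilon^{2-n}\Psi((x-z)/\varepsilon)$ with a fixed $\Psi\in L^1(\mathbb R^n)$. Since
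$$W_{Q_kv_1}-Sv_1=S\Big(\int v_1(z)\nu_z\,dz\Big),$$
estimate (3.2) for $v_1$ follows from (2.2).

For $v_2$ we use the bound
$$S\chi_{\{d\le t\}}\le t^2/2.\tag{3.5}$$
To prove it, let $g(s)=\frac12\big(t^2-((t-s)^+)^2\big)$. The function $d$ is concave with $|\nabla d|=1$ a.e., so $-\Delta g(d)\ge-g''(d)=\chi_{\{d\le t\}}$ in the weak sense. The comparison principle gives (3.5). Both $v_2$ and $EQ_kv_2$ are bounded by $\|v\|_\infty$ and supported in $\{d\le21\varepsilon\}$. By (3.5) and (3.1), $Sv_2$ and $W_{Q_kv_2}$ are therefore bounded by $c\,\varepsilon^2\|v\|_\infty$.

*Proof of (3.3).* Each difference has the form $\int Sv\,d\nu$ with a balanced measure $\nu$ supported in $\{d\ge d_0/2\}$. Write $Sv=\Phi*v-q$, where $v$ is extended by zero and $q$ is harmonic with $|q|\le c\|v\|_\infty$. The first part contributes at most $\|\Phi*\nu\|_{L^1}\|v\|_\infty$. By Taylor expansion, the second contributes at most $c(d_0)\varepsilon^3\|v\|_\infty$. □

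### 3.2. Intermediate convergence analysis

**Theorem 3.2:** *For every $\Lambda>0$ there are $c,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$, $0<r\le\varepsilon/4$, and $\lambda=\lambda(\varepsilon,r)\le\Lambda$,*
$$|f(\bar u)-F(v_\lambda)|\le c\,\varepsilon^2,\qquad\|E\bar u-v_\lambda\|+|\bar u-Qv_\lambda|_\varepsilon\le c\,\varepsilon.$$

**Proof:** Put $u:=Qv_\lambda$ and $v:=E\bar u$. By Lemmas 2.5 and 2.6, both are uniformly bounded. Since $d$ is comparable to $d(x_i)$ on the support of $\psi_i^1$, we also have $u_i\le c\,d(x_i)^{1/2}$ and $v\le c\,d^{1/2}$. By (2.1), there is $d_0=d_0(\Lambda)>0$ such that
$$y_\lambda(x_i)+\lambda u_i\le b\ \text{ if }d(x_i)<d_0,\qquad Sv(x)+\lambda v(x)\le b\ \text{ if }d(x)<d_0.\tag{3.6}$$
We take $\varepsilon_0<d_0/12$.

First, we show that $u$ is almost feasible for $(P)$. By (2.7) and (3.2),
$$y_u(x_i)\le y_\lambda(x_i)+\lambda u_i+c\,\varepsilon^2.$$
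If $d(x_i)\ge d_0$, then (3.3) bounds the right-hand side by $(Q(y_\lambda+\lambda v_\lambda))_i+c\,\varepsilon^2\le b+c\,\varepsilon^2$. For the other indices, (3.6) gives the same bound. Lemma 2.3 now yields $y_u\le b+c\,\varepsilon^2$ in $\Omega$.

Second, we show that $v$ is almost feasible for $(P_\lambda)$. By (2.7) and (3.1),
$$Sv(x_i)+\lambda\bar u_i\le\bar y(x_i)+c\,\varepsilon^2\le b+c\,\varepsilon^2.$$
We apply $E$ to this inequality and use (3.3) where $d\ge d_0$. Together with (3.6), this gives $Sv+\lambda v\le b+c\,\varepsilon^2$ in $\Omega$.

With $\tau:=b/(b+c\,\varepsilon^2)$, the controls $\tau u$ and $\tau v$ are thus feasible for $(P)$ and $(P_\lambda)$, respectively. By (2.7), (3.1), and (3.2),
$$\|y_u-y_\lambda\|+\|Sv-\bar y\|\le c\,\varepsilon^2.$$
Moreover, $|u|_\varepsilon\le\|v_\lambda\|$ and $\|v\|\le|\bar u|_\varepsilon$. Using (2.13) and its analogue for $(P)$, we obtain
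$$f(\bar u)+\frac\kappa2|\tau u-\bar u|_\varepsilon^2\le f(\tau u)\le F(v_\lambda)+c\,\varepsilon^2,$$
$$F(v_\lambda)+\frac\kappa2\|\tau v-v_\lambda\|^2\le F(\tau v)\le f(\bar u)+c\,\varepsilon^2.$$
Since $1-\tau\le c\,\varepsilon^2$, the assertions follow. □

The proof shows that $\tau Qv_\lambda$ is feasible for $(P)$ and optimal up to $O(\varepsilon^2)$. This control comes from a problem in which the small scale $r$ appears only through the number $\lambda$.

**Remark 1:** Theorem 3.2 remains true if control bounds $-\infty<u_a\le0\le u_b\le\infty$ are imposed in both problems. Lowering a control preserves the state constraint and the mixed constraint. Hence $\nabla f(\bar u)_i\le0$ if $\bar u_i>u_a$, and $F'(v_\lambda)\le0$ a.e. where $v_\lambda>u_a$. This gives the upper bounds $c\,d^{1/2}$, while $u_a$ is a lower bound. Finally, $E$, $Q$, and multiplication by $\tau$ preserve the control bounds.

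**Corollary 3.3:** *Let $\varepsilon\to0$ and $\lambda(\varepsilon,r)\to\lambda^*\in[0,\infty]$. Then $E\bar u\to v_{\lambda^*}$ in $L^2(\Omega)$.*

*If $\max y_0=b$, then along any sequence with $\varepsilon\to0$, the controls $E\bar u$ converge to the solution $v_0$ of the state-constrained problem if and only if*
$$\varepsilon^2|\log r|\to0\quad(n=2),\qquad\varepsilon^3/r\to0\quad(n=3).$$

**Proof:** For $\lambda^*<\infty$, we combine Theorem 3.2 and Lemma 2.6.

Let $\lambda^*=\infty$. From $\lambda\bar u_i\le b-(T\bar u)_i\le c$ we see that $(E\bar u)^+\to0$ uniformly. For any bounded $v\le0$, the vector $Qv$ is feasible for $(P)$. Hence (2.7), (3.1), and (3.2) give
$$F(E\bar u)\le f(\bar u)+o(1)\le f(Qv)+o(1)\le F(v)+o(1).$$
By density, $\limsup F(\min(E\bar u,0))\le F(v_\infty)$, and (2.13) yields the convergence.

The last condition is equivalent to $\lambda\to0$. If it fails, a subsequence has a limit $\lambda^*\in(0,\infty]$. Then $y_{\lambda^*}<b$, so $v_{\lambda^*}\ne v_0$. □

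### 3.3. Improved error estimate

We now keep $\lambda$ away from zero. By (2.15), $v_\lambda$ and $\mu_\lambda$ may have kinks on a set about which we assume nothing. The following lemma shows that sampling them is still accurate to second order.

**Lemma 3.4:** *For all $w\in H^2(\Omega)$, we have $\|W_{\Pi w^+}-Sw^+\|_\infty\le c\,\varepsilon^2\|w\|_{H^2(\Omega)}$.*

**Proof:** By the Bramble–Hilbert lemma, there are affine functions $a_i$ with
$$|w-a_i|\le g_i:=c\,\varepsilon^{2-n/2}\|\nabla^2w\|_{L^2(B_{6\varepsilon}(x_i))}\quad\text{on }B_{6\varepsilon}(x_i).$$
The balls have bounded overlap, so $|g|_\varepsilon\le c\,\varepsilon^2\|w\|_{H^2(\Omega)}$.

The function $A(t):=\int a_i^+(x_i+t\varepsilon x)\psi(x)\,dx$ is convex and even. Hence $2A(1)-A(2)\le A(0)\le A(1)$. Since $A(0)=a_i^+(x_i)$ and $A(k)=(Q_ka_i^+)_i$, we obtain componentwise
$$2Q_1w^+-Q_2w^+-4g\le\Pi w^+\le Q_1w^++2g.$$
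The mapping $u\mapsto W_u$ is linear and preserves order. The assertion follows from (3.2) and the second estimate in (3.1). □

**Theorem 3.5:** *Let $y_d\in L^\infty(\Omega)$ and $\Lambda\ge1$. There is $c>0$ such that, whenever $\Lambda^{-1}\le\lambda(\varepsilon,r)\le\Lambda$,*
$$|\bar u_i-v_\lambda(x_i)|+|\varepsilon^{-n}\bar\mu(\omega_i)-\mu_\lambda(x_i)|\le c\,\varepsilon^2\qquad\text{for all }i.$$
*Moreover, $\bar\mu(\omega_i)>0$ if $w_\lambda(x_i)>c\,\varepsilon^2$, and $\omega_i$ contains no active point if $w_\lambda(x_i)<-c\,\varepsilon^2$.*

**Proof:** We show that two triples $(u,m,s)$ satisfy
$$\nabla f(u)+(\lambda+T)m=O(\varepsilon^2),\qquad(\lambda+T)u+s=b+O(\varepsilon^2),\qquad m_i,s_i\ge0,\quad m_is_i=0,\tag{3.7}$$
with remainders in the maximum norm.

The first triple is $(\bar u,\bar m,\bar s)$, where $\bar s_i:=0$ if $\omega_i$ contains an active point, and $\bar s_i:=b-\bar y(x_i)$ otherwise. It satisfies (3.7) by (2.7), (2.11), and Lemma 2.3.

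The second triple is $(\hat u,\hat m,\hat s):=(\Pi v_\lambda,\Pi\mu_\lambda,\Pi s_\lambda)$. By Lemma 2.6, $p_\lambda$ and $w_\lambda$ are bounded in $H^2(\Omega)$. Applying Lemma 3.4 to $w_\lambda$ and $\pm p_\lambda$, we obtain from (2.15)
$$\|W_{\hat u}-y_\lambda\|_\infty+\|W_{\hat m}-S\mu_\lambda\|_\infty\le c\,\varepsilon^2.$$
This gives the second relation in (3.7), and $\|y_{\hat u}-y_\lambda\|\le c\,\varepsilon^2$ by (2.7). Since $\varphi$ is radial, $|(Sg,\varphi_i)-Sg(x_i)|\le cr^2\|g\|_\infty$ for bounded $g$. Therefore
$$\nabla f(\hat u)_i=\kappa v_\lambda(x_i)+S(y_\lambda-y_d)(x_i)+O(\varepsilon^2),$$
and the other relations in (3.7) follow from (2.14).

Let $(\delta u,\delta m,\delta s)$ be the difference of the triples. Write $\nabla f(\bar u)-\nabla f(\hat u)=(\kappa+D)\delta u$ with $(Du)_i=(Sy_u,\varphi_i)$. Then $\langle Du,u\rangle_\varepsilon=\|y_u\|^2\ge0$, and $|Du|_\infty\le c|u|_\varepsilon$ by (2.1), (2.7), and (3.1). From (3.7) we have
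$$(\kappa+D)\delta u+(\lambda+T)\delta m=O(\varepsilon^2),\qquad(\lambda+T)\delta u+\delta s=O(\varepsilon^2),\qquad\delta m_i\,\delta s_i\le0.\tag{3.8}$$
We test the first equation with $\delta u$ and the second with $\delta m$, and subtract. By symmetry of $T$,
$$\kappa|\delta u|_\varepsilon^2\le c\,\varepsilon^2(|\delta u|_\varepsilon+|\delta m|_\varepsilon).$$
As $T$ is positive semidefinite, the first equation also gives $\lambda|\delta m|_\varepsilon\le c|\delta u|_\varepsilon+c\,\varepsilon^2$. Hence $|\delta u|_\varepsilon+|\delta m|_\varepsilon\le c\,\varepsilon^2$.

Consequently, $D\delta u$ and, by (3.1), $T\delta u$ and $T\delta m$ are $O(\varepsilon^2)$ in the maximum norm. Thus (3.8) reduces to
$$\kappa\,\delta u_i+\lambda\,\delta m_i=O(\varepsilon^2),\qquad\lambda\,\delta u_i+\delta s_i=O(\varepsilon^2).$$
Eliminating $\delta u_i$ gives $\lambda^2\delta m_i-\kappa\,\delta s_i=O(\varepsilon^2)$. Since $\delta m_i\,\delta s_i\le0$, both $\delta m_i$ and $\delta s_i$ are $O(\varepsilon^2)$, and so is $\delta u_i$. The last two assertions follow from the bounds on $\delta m_i$ and $\delta s_i$ and from (2.15). □

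### 3.4. The number of active points

To count the active points, we need strict complementarity for the limit problem. It holds for almost all parameters.

**Lemma 3.6:** *The set $Z_\lambda:=\{w_\lambda=0\}$ has measure zero for all but countably many $\lambda\in(0,\infty)$. If $y_d\ge b$ a.e., it has measure zero for every $\lambda\in(0,\infty)$.*

**Proof:** The Laplacian of an $H^2$-function vanishes a.e. on its zero set. On $Z_\lambda$ we have $\mu_\lambda=0$ and $v_\lambda=(b-y_\lambda)/\lambda$. Hence, a.e. on $Z_\lambda$,
$$0=-\Delta w_\lambda=y_d-y_\lambda+\frac\kappa{\lambda^2}(b-y_\lambda).$$
The positive function $z_\lambda:=(1+\kappa/\lambda^2)(b-y_\lambda)\in H^2(\Omega)$ therefore satisfies
$$z_\lambda=b-y_d,\qquad\Delta z_\lambda=z_\lambda/\lambda\qquad\text{a.e. on }Z_\lambda.$$
The first identity proves the assertion for $y_d\ge b$.

In general, $z_\lambda=z_{\lambda'}$ a.e. on $Z_\lambda\cap Z_{\lambda'}$. The Laplacians then agree a.e. on this set, which gives $z_\lambda/\lambda=z_\lambda/\lambda'$ there. So $|Z_\lambda\cap Z_{\lambda'}|=0$ for $\lambda\ne\lambda'$, and only countably many of the sets can have positive measure. □

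Let $N$ be the number of active points of $(P)$, and let $N_A$ be the number of those that carry a positive multiplier.

**Theorem 3.7:** *Let $y_d\in L^\infty(\Omega)$, $\varepsilon\to0$, and $\lambda(\varepsilon,r)\to\lambda^*\in(0,\infty)$. Suppose that $\lambda^*$ is not one of the at most countably many exceptions in Lemma 3.6. Then*
$$\lim\frac NM=\lim\frac{N_A}M=\frac{|\{\mu_{\lambda^*}>0\}|}{|\Omega|}<1.$$
*The limit is positive if $\max y_0=b$.*

**Proof:** By (2.6), $r/\varepsilon\to0$, so Proposition 2.4 applies. By Lemma 2.6, $w_\lambda\to w_{\lambda^*}$ uniformly. Theorem 3.5 shows that, eventually, all actuators centered in a given compact subset of $\{w_{\lambda^*}>0\}$ are strongly active. Likewise, none centered outside a given neighborhood of $\{w_{\lambda^*}\ge0\}$ is active. Hence
$$|\{w_{\lambda^*}>0\}|\le\liminf\varepsilon^nN_A\le\limsup\varepsilon^nN\le|\{w_{\lambda^*}\ge0\}|.$$
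The outer terms agree by Lemma 3.6. They are less than $|\Omega|$, because $w_{\lambda^*}<0$ on $\Gamma$.

If $\mu_{\lambda^*}=0$, then $v_{\lambda^*}$ minimizes $F$ without constraints and is feasible for $(P_0)$. Hence $y_0=y_{\lambda^*}<b$, which proves the last assertion. □

In the case $\max y_0=b$, the optimal states thus touch the bound at a positive fraction of all actuators, although their $L^2$-limit $y_{\lambda^*}$ touches it nowhere.

**Remark 2:** The condition $N_A=M$ fails for small $\varepsilon$ throughout the range $\lambda\le\Lambda$. Indeed, (2.7), (2.11), and (3.1) give $\bar y(x_i)\le c(1+\Lambda)d(x_i)^{1/2}+c\,\varepsilon^2$. By Lemma 2.3, all actuators in a boundary strip of fixed width are inactive. We have not determined the limit of $N/M$ when $\lambda\to0$.

## 4. The cost of small actuators

In two dimensions, a positive limit of $\lambda$ requires exponentially small radii. However, Theorem 3.2 is uniform in $r$, and $\varepsilon^2=o(\lambda)$ as soon as $r/\varepsilon\to0$. The Lavrentiev problem therefore also determines the excess cost for moderately small actuators.

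**Theorem 4.1:** *We have $v_0\in H_0^1(\Omega)$. If $\lambda(\varepsilon,r)\to0$ and $r/\varepsilon\to0$, then*
$$f(\bar u)=F(v_0)+\Theta\lambda+o(\lambda),\qquad\Theta:=(y_d-y_0,v_0)-\kappa\|\nabla v_0\|^2\ge0.$$

**Proof:** By Theorem 3.2, it suffices to expand $F(v_\lambda)$. The $H^1$-regularity of $v_0$ is known, cf. [6], but we need a bound that is uniform in $\lambda$. By (2.15), $(\nabla\mu_\lambda,\nabla s_\lambda)=0$, that is, $\lambda(\nabla\mu_\lambda,\nabla v_\lambda)=-(\mu_\lambda,v_\lambda)$. Hence (2.14) gives
$$\kappa\|\nabla v_\lambda\|^2=-(\nabla p_\lambda,\nabla v_\lambda)+(\mu_\lambda,v_\lambda)=(y_d-y_\lambda,v_\lambda)\le c.$$
With Lemma 2.6, we conclude that $v_\lambda\rightharpoonup v_0$ in $H_0^1(\Omega)$.

For the upper bound, expansion in Dirichlet eigenfunctions and dominated convergence show
$$\|\mathcal R_\lambda v_0\|^2=\|v_0\|^2-2\lambda\|\nabla v_0\|^2+o(\lambda).$$
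Since $S\mathcal R_\lambda v_0=y_0-\lambda\mathcal R_\lambda v_0$, inequality (2.16) yields $F(v_\lambda)\le F(v_0)+\Theta\lambda+o(\lambda)$.

For the lower bound, define $\ell(y):=(y_d-y_0,y)-\kappa(\nabla v_0,\nabla y)$ on $H_0^1(\Omega)$, so that $F'(v_0)v=-\ell(Sv)$. Optimality of $v_0$ means that $\ell(y-y_0)\le0$ for all $y\in H^2(\Omega)\cap H_0^1(\Omega)$ with $y\le b$. This extends to all $y\in H_0^1(\Omega)$ with $y\le b$, because $\mathcal R_ty\le b$ and $\mathcal R_ty\to y$ in $H_0^1(\Omega)$ as $t\to0$. Choosing $y=y_\lambda+\lambda v_\lambda$, we find
$$F(v_\lambda)-F(v_0)\ge-\ell(y_\lambda-y_0)\ge\lambda\,\ell(v_\lambda)=\Theta\lambda+o(\lambda).$$
Finally, $\Theta\ge0$ follows from $F(v_\lambda)\ge F(v_0)$. □

The functional $\ell$ is the Lagrange multiplier of $(P_0)$, and $\Theta=\ell(v_0)$. We close with an example in which $\Theta$ is positive.

**Example.** Let $\Sigma\subset\Omega$ be a circle or sphere with signed distance function $s$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$, equal one near $\Sigma$, and vanish near the center of $\Sigma$. We set
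$$y_0:=\chi\,(b-s^2-|s|^3),\qquad v_0:=-\Delta y_0.$$
Then $y_0\le b$, with equality exactly on $\Sigma$. Near $\Sigma$ we have $v_0=2+6|s|+(2s+3s|s|)\Delta s$. Thus $\Delta v_0=12\,\delta_\Sigma+g$, where $\delta_\Sigma$ is the surface measure and $g\in L^\infty(\Omega)$.

For $y_d:=y_0-\kappa g$, we obtain $\ell=12\kappa\,\delta_\Sigma$. Hence $v_0$ solves $(P_0)$, and $\Theta=24\kappa|\Sigma|$. For $n=2$ and $r=\varepsilon^\alpha$ with $\alpha>1$, Theorem 4.1 and (2.5) give
$$f(\bar u)-F(v_0)\sim\frac{6\kappa(\alpha-1)\,|\Sigma|\,|\Omega|}{\pi}\,\frac{\log M}M,$$
whereas $|f(\bar u)-F(v_\lambda)|\le c/M$ by Theorem 3.2. For $n=3$ and $1<\alpha<3$, the first difference is of exact order $M^{-1+\alpha/3}$, while the second is $O(M^{-2/3})$. In both cases $(P)$ converges to the state-constrained problem, but its optimal value is asymptotically closer to that of the Lavrentiev problem.

## References

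[1] P. Merino, I. Neitzel, and F. Tröltzsch, *On linear-quadratic elliptic control problems of semi-infinite type*, Appl. Anal. 90 (2011), pp. 1047–1074.

[2] P. Merino, I. Neitzel, and F. Tröltzsch, *Error estimates for the finite element discretization of semi-infinite elliptic optimal control problems*, Discuss. Math. Differ. Incl. Control Optim. 30 (2010), pp. 221–236.

[3] P. Merino, I. Neitzel, and F. Tröltzsch, *An adaptive numerical method for semi-infinite elliptic control problems based on error estimates*, Optim. Methods Softw. 30 (2015), pp. 492–515.

[4] C. Meyer, A. Rösch, and F. Tröltzsch, *Optimal control of PDEs with regularized pointwise state constraints*, Comput. Optim. Appl. 33 (2006), pp. 209–228.

[5] C. Meyer, *Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints*, Control Cybern. 37 (2008), pp. 51–85.

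[6] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), pp. 803–822.

[7] S. Cherednichenko and A. Rösch, *Error estimates for the regularization of optimal control problems with pointwise control and state constraints*, Z. Anal. Anwend. 27 (2008), pp. 195–212.

[8] M. Hinze and C. Meyer, *Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems*, Comput. Optim. Appl. 46 (2010), pp. 487–510.

[9] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 1997, pp. 45–93.

[10] J.I. Díaz, A.V. Podolskiy, and T.A. Shaposhnikova, *New unexpected limit operators for homogenizing optimal control parabolic problems with dynamic reaction flow on the boundary of critically scaled particles*, preprint (2024), arXiv:2406.18712.

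[11] D.W. Peaceman, *Interpretation of well-block pressures in numerical reservoir simulation*, Soc. Pet. Eng. J. 18 (1978), pp. 183–194.

[12] S.J. Chapman, D.P. Hewett, and L.N. Trefethen, *Mathematics of the Faraday cage*, SIAM Rev. 57 (2015), pp. 398–417.

[13] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.
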